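\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ppart}[2]{\par\smallskip\noindent\textit{\textbf{Part #1:} (#2)}\ }
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Which Regularisers have a Representer Theorem for Point Data?\\Smooth Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The converse of the representer theorem says that a regulariser which admits one is essentially a nondecreasing function of the norm. Its Banach space versions assume a representer theorem for data given by arbitrary continuous linear functionals, although a kernel method uses only point evaluations. We prove that point evaluations are enough in a smooth Banach space, provided they are linearly independent and sufficiently regular along arcs. For suitably semicontinuous regularisers the proof needs neither strict convexity nor reflexivity. In strictly convex spaces we characterise all admissible regularisers, with no continuity assumption. Counterexamples show that smoothness cannot be omitted, that strict convexity cannot be omitted from the second result, and that the regularity condition is sharp.
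\end{abstract}

\noindent\textbf{Keywords:} representer theorem, point evaluations, minimal norm interpolation, smooth norms, reproducing kernel Banach spaces

\section{Introduction}
Kernel methods estimate a function from samples $(x_i,y_i)$ by Tikhonov regularisation, for instance by solving
\begin{equation}\label{eq:tik}
\min\Big\{\sum_{i=1}^m (f(x_i)-y_i)^2+\lambda\Omega(f) : f\in\B\Big\},
\end{equation}
where $\B$ is a space of functions, $\Omega\colon\B\to\R$ is a regulariser and $\lambda>0$. Suppose that $\Omega$ is a nondecreasing function of the norm. In a Hilbert space the \emph{representer theorem} then reduces the problem to the span of the kernel sections at the $x_i$ (Kimeldorf and Wahba~\cite{KW}, Sch\"olkopf, Herbrich and Smola~\cite{SHS}). In a Banach space it reduces the problem to functions with a dual element in the span of the evaluations at the $x_i$ (Micchelli and Pontil~\cite{MP}, Zhang, Xu and Zhang~\cite{ZXZ}, Unser~\cite{U}, Wang and Xu~\cite{WX}).

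Argyriou, Micchelli and Pontil~\cite{AMP} proved a converse for differentiable regularisers on Hilbert spaces. Dinuzzo and Sch\"olkopf~\cite{DS} replaced differentiability by lower semicontinuity, and Yu, Cheng, Schuurmans and Szepesv\'ari~\cite{YCSS} treated arbitrary regularisers. Schlegel carried the theory to uniformly convex and uniformly smooth spaces~\cite{S1}, and then to reflexive spaces~\cite{S2}. The result closest to ours is \cite[Theorem 3.5]{S2}: on a strictly convex reflexive space, a regulariser with a representer theorem is a nondecreasing function of the norm, except on countably many spheres where that function jumps. Certain spaces which are not strictly convex, or not reflexive, are considered in~\cite{S2,S3}.

All of these converses assume a representer theorem for \emph{every} choice of continuous linear functionals in place of the evaluations. Their proofs start by using the dual element of a function $f$ as a single measurement, which shows that $f$ minimises $\Omega$ on a whole tangent hyperplane. With point data this step is unavailable, since a combination of evaluations is not an evaluation. The conclusion can also be false. Piecewise linear interpolation, for example, minimises both $\|f'\|_{L^p}$ and the supremum norm.

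In this paper we obtain the converse from the point evaluations of one fixed Banach space. Suppose that $\B$ is a smooth reflexive space of functions on a convex domain, and that the evaluations are linearly independent and Lipschitz in the input. Our results then give the following.
\begin{itemize}
\item A weakly lower semicontinuous regulariser has a representer theorem for point interpolation exactly when it is a nondecreasing function of the norm (Theorem~\ref{thm:smooth}).
\item If $\B$ is also strictly convex, an arbitrary regulariser has one exactly when there is a nondecreasing $h$ such that $\Omega(f)\ge h(\|f\|)$ everywhere and $\Omega(f)\le h(\|f\|+)$ at all minimal norm interpolants (Theorem~\ref{thm:strict}).
\end{itemize}
The theorems also cover H\"older continuous evaluations and non-reflexive spaces. We assume smoothness, which \cite{S2} does not, and we show that for point data this assumption cannot be dropped.

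Minimal norm interpolation in a Banach space is nonlinear and may be multivalued, so we argue with data sets rather than with projections. We move a node in many small steps at almost no loss of norm. This idea comes from the walks along tangents in~\cite{DS,S1,S2}, and it also appears in the dragging of a quantum state by repeated measurements~\cite{AV}. The main further ingredient is that colliding nodes force a coefficient to change sign. This lets us remove nodes one at a time without changing the norm.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} proves the lemmas on moving and merging nodes and then the two theorems. Section~\ref{sec:cons} draws consequences and tests the hypotheses, and Section~\ref{sec:ex} gives examples.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\B$ is a real Banach space and $X\subset\B^*$ is a set of functionals with the norm topology. We call its elements \emph{nodes}, think of them as point evaluations, and write $f(x)$ for the pairing of $x\in\B^*$ with $f\in\B$ or $f\in\B^{**}$.

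\subsection{Regularised Interpolation}
A \emph{data set} $D$ consists of a finite set $S\subset X$ and values $(y_x)_{x\in S}$. We write $f|_S$ for the data set obtained by sampling $f$, and $D+(x,v)$ for $D$ with a new node $x\notin S$ of value $v$. Data sets with a fixed number of nodes converge if their values converge and their nodes converge to distinct nodes. We study the problem
\begin{equation}\label{eq:int}
\min\{\Omega(f) : f\in\B,\ f|_S=D\}.
\end{equation}
The \emph{norm} of $D$ is $E(D)=\inf\{\|f\| : f\in\B,\ f|_S=D\}$. The empty data set has norm $0$.

Recall that $\B$ is \emph{$p$-uniformly convex}, $p\ge2$, if there is $\kappa>0$ with $\|(f+g)/2\|\le 1-\kappa\|f-g\|^p$ for all $f,g$ in the unit ball. Such spaces are reflexive.

\begin{definition}[Regular arc]
An injective continuous map $\gamma\colon[0,1]\to X$ is a \emph{regular arc} if one of the following holds.
\begin{itemize}
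\item[(R1)] $\gamma(t)=\gamma(0)+\int_0^t\gamma'(s)\,ds$ for a Bochner integrable $\gamma'\colon[0,1]\to\B^*$.
\item[(R2)] $\B$ is $p$-uniformly convex and $\|\gamma(s)-\gamma(t)\|=o(|s-t|^{1-1/p})$ uniformly as $|s-t|\to0$.
\end{itemize}
\end{definition}

Condition (R1) holds for $C^1$ arcs. If $\B$ is reflexive it holds for all Lipschitz arcs, by the Radon--Nikod\'ym property~\cite{DU}. Subarcs and reversals of regular arcs are regular. We use interval notation such as $[a,b)$ for parts of a given arc.

Unless stated otherwise we make the following assumptions.
\begin{itemize}
\item[(A1)] $\B$ is smooth.
\item[(A2)] $X$ is linearly independent and has at least two elements.
\item[(A3)] Every data set has an interpolant of minimal norm in $\B$, and $\|f\|=\sup_S E(f|_S)$ for all $f\in\B$.
\item[(A4)] Any two distinct nodes are joined by a regular arc in $X$.
\end{itemize}
By (A2) every data set can be interpolated. The function $E$ is a quotient norm on $\R^S$ whose dual norm is $c\mapsto\|\sum c_xx\|$, so
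\begin{equation}\label{eq:dual}
E(D)=\max\Big\{\sum_{x\in S}c_xy_x : \Big\|\sum_{x\in S}c_xx\Big\|\le1\Big\}.
\end{equation}
In particular interpolants in $\B^{**}$ also have norm at least $E(D)$. If $\B$ is reflexive and $X$ separates its elements, then $\spn X$ is dense in $\B^*$ and (A3) is automatic.

\subsection{Duality mappings and coefficients}
By smoothness each $f\in\B$ has exactly one dual element $Jf\in\B^*$, defined by $\|Jf\|=\|f\|$ and $f(Jf)=\|f\|^2$. The next lemma collects the facts about minimal norm interpolation that we need. Part (a) is the representer theorem of~\cite{MP}. A proof of the whole lemma is in the appendix.

\begin{lemma}\label{lem:basic}
Let $D$ be a data set with nodes $S$, and let $z\in X\setminus S$.
\begin{itemize}
\item[(a)] There is exactly one $\mu_D=\sum_{x\in S}c_x(D)x$ with $\|\mu_D\|=E(D)$ and $\sum c_x(D)y_x=E(D)^2$. An interpolant $f\in\B$ has minimal norm if and only if $Jf\in\spn S$, and then $Jf=\mu_D$.
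\item[(b)] The norm $E(D)$ and the \emph{coefficients} $c_x(D)$ are continuous in $D$.
\item[(c)] For $D'=D+(z,v)$ we have $E(D')\ge E(D)$. Equality holds if and only if $c_z(D')=0$, and then $\mu_{D'}=\mu_D$. Every interpolant $u\in\B^{**}$ of $D$ satisfies
\begin{equation}\label{eq:key}
c_z(D')\,(v-u(z))\ge E(D')\,(E(D')-\|u\|).
\end{equation}
\item[(d)] For $e>E(D)$ exactly two values $v$ give $E(D+(z,v))=e$. The norm is less than $e$ precisely for $v$ strictly between them. The coefficient at $z$ is positive for the larger value and negative for the smaller. Both values are continuous in $(D,z)$.
\item[(e)] If $\B$ is strictly convex, the minimal norm interpolant $f_D$ is unique and $f_D(z)$ is continuous in $(D,z)$.
\end{itemize}
\end{lemma}

Once $e$ is fixed, we denote the two data sets in (d) by $D^+[z]$ and $D^-[z]$, according to the sign of the coefficient at $z$. We will often use (c) and (d) to recognise them: if a data set of norm $e$ has $\pm c_z>0$ and deleting $z$ leaves $D$, then $E(D)<e$ and the data set is $D^\pm[z]$.

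We also use the following form of continuous induction.

\begin{lemma}\label{lem:ind}
Let $T\subset[\alpha,\beta]$ be closed, and suppose each $t\in T$ with $t>\alpha$ is a limit of smaller elements of $T$. Then $[\alpha,t]\subset T$ for every $t\in T$.
\end{lemma}
\begin{proof}
If $s\in[\alpha,t]\setminus T$, the least element of $T\cap[s,t]$ violates the hypothesis.
\end{proof}

\section{Existence of Representer Theorems}\label{sec:main}
The following is the definition of admissibility in~\cite{S2}, with the functionals restricted to $X$.

\begin{definition}[$X$-admissible regulariser]
A function $\Omega\colon\B\to\R$ is \emph{$X$-admissible} if for every nonempty data set with nodes $S\subset X$ problem~\eqref{eq:int} has a solution with a dual element in $\spn S$.
\end{definition}

By Lemma~\ref{lem:basic}(a) this says that some minimal norm interpolant solves~\eqref{eq:int}. We restate it as a property of sublevel sets. Call $R\subset\B^{**}$ \emph{stable} if for each $f\in R$ and each nonempty finite $S\subset X$ it contains an interpolant of $f|_S$ of norm $E(f|_S)$. If $\Omega$ is $X$-admissible and $g\in\B$, then
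\begin{equation}\label{eq:R}
\{f\in\B : \Omega(f)\le\Omega(g),\ \|f\|\le\|g\|\}
\end{equation}
is stable.

For the lemmas of this section we fix a bounded stable set $R\subset\B$, and let $K$ be its weak* closure in $\B^{**}$. Then $K$ is weak* compact. It is also stable. Indeed, if $f_\alpha\in R$ converge weak* to $f$, choose interpolants of $f_\alpha|_S$ of minimal norm in $R$. Any cluster point of these interpolates $f|_S$ and has norm at most $\lim E(f_\alpha|_S)=E(f|_S)$.

We say that a data set is \emph{realised} if some element of $K$ interpolates it. This property survives deletion of nodes and, by compactness and boundedness of $K$, passage to limits. We can also \emph{extend} a nonempty realised data set $D$ to any new node $z$. To do so take an interpolant $f\in K$ of norm $E(D)$. Then $D+(z,f(z))$ is realised and has the same norm as $D$. It therefore has the same coefficients, together with $c_z=0$.

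Our aim is to show that whether a data set is realised depends only on its norm. In the next four lemmas $D$ has nodes $S$, and $e>E(D)$ is fixed. Replacing $R$ by $-R$ and negating all values exchanges the signs $+$ and $-$, so it suffices to treat one of them.

\begin{lemma}[Moving a node]\label{lem:move}
Let $a$ and $b$ be joined by a regular arc $\gamma$ in $X\setminus S$. If $D^\pm[a]$ is realised, so is $D^\pm[b]$.
\end{lemma}

\begin{proof}
Fix $n$ and put $x_j=\gamma(j/n)$ and $\Delta_j=x_{j+1}-x_j$. Start with $D_0=D^+[a]$. Given the realised data set $D_j$, choose an interpolant $f_j\in K$ of norm $e_j=E(D_j)$, and for $j<n$ set
\[D_{j+1}=D+(x_{j+1},f_j(x_{j+1})).\]
Then $e=e_0\ge e_1\ge\dots\ge e_n$. Let $c_j$ be the coefficient of $D_j$ at $x_j$. The arc is compact and misses $\spn S$, so
\[|c_j|\le C:=e/\dist(\gamma[0,1],\spn S).\]
Since $f_j$ and $f_{j+1}$ agree at $x_{j+1}$, inequality~\eqref{eq:key} with $u=f_{j+1}$ gives
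\begin{equation}\label{eq:loss}
e_j(e_j-e_{j+1})\le c_jq_j,\qquad q_j:=(f_{j+1}-f_j)(\Delta_j).
\end{equation}

\ppart{1}{The sums of the $q_j$ are small}
We claim that $\sum_{j<k}q_j\le\varepsilon_n$ for $1\le k\le n$, where $\varepsilon_n\to0$. Under (R1), summation by parts gives
\begin{align*}
\sum_{j<k}q_j&=f_k(\Delta_{k-1})-f_0(\Delta_0)-\sum_{j=1}^{k-1}f_j(\Delta_j-\Delta_{j-1})\\
&\le 2e\max_j\|\Delta_j\|+e\int_0^{1-1/n}\|\gamma'(t+1/n)-\gamma'(t)\|\,dt.
\end{align*}
This tends to $0$ by continuity of translation in $L^1$.

Under (R2) we have $\B^{**}=\B$. The midpoint of $f_j$ and $f_{j+1}$ interpolates $D_{j+1}$, so its norm is at least $e_{j+1}$. Uniform convexity yields $\kappa\|f_{j+1}-f_j\|^p\le e^{p-1}(e_j-e_{j+1})$. With $p'=p/(p-1)$, H\"older's inequality gives
\[\sum_{j<n}|q_j|\le e\kappa^{-1/p}\Big(\sum_{j<n}\|\Delta_j\|^{p'}\Big)^{1/p'}\longrightarrow0.\]

\ppart{2}{The coefficient stays positive}
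Fix $e'\in(E(D),e)$ and a minimal norm interpolant $u$ of $D$, and put $\eta=e'(e'-E(D))/C$. Take $n$ so large that $C\varepsilon_n/e'\le e-e'$ and $2e\max_j\|\Delta_j\|<\eta$.

We show by induction that $e_k\ge e'$ and $c_k>0$. This is true for $k=0$. If it holds for all $j<k$, then \eqref{eq:loss} gives $q_j\ge0$ and $e'(e_j-e_{j+1})\le Cq_j$ for these $j$. Hence
\begin{equation}\label{eq:total}
e-e_k\le C\varepsilon_n/e'\le e-e'.
\end{equation}
By~\eqref{eq:key} we have $(f_{k-1}-u)(x_{k-1})\ge\eta$, and so
\[(f_k-u)(x_k)=(f_{k-1}-u)(x_k)\ge\eta-2e\|\Delta_{k-1}\|>0.\]
Applying~\eqref{eq:key} to $D_k$ now gives $c_k>0$.

The final data sets $D_n$ are realised and have a positive coefficient at $b$. By~\eqref{eq:total} their norms tend to $e$ as $n\to\infty$. Any limit point is therefore $D^+[b]$.
\end{proof}

\begin{lemma}[Collision]\label{lem:coll}
Let $b\in S$. As $x\to b$ in $X\setminus S$, we have $c_b(D^\pm[x])\to\mp\infty$.
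\end{lemma}

\begin{proof}
Let $u$ and $f$ be minimal norm interpolants of $D$ and $D^+[x]$. They agree at $b$, so $|(f-u)(x)|\le2e\|x-b\|$. By~\eqref{eq:key}, the coefficient $c_x$ of $D^+[x]$ tends to $+\infty$. Choose $\psi\in\B$ equal to $1$ at $b$ and $0$ on $S\setminus\{b\}$. Pairing it with $\mu_{D^+[x]}$ gives $c_x\psi(x)+c_b\le e\|\psi\|$. Since $\psi(x)\to1$, it follows that $c_b\to-\infty$.
\end{proof}

\begin{lemma}[Merging nodes of equal sign]\label{lem:merge}
Let $z$ and $b$ be joined by a regular arc in $X\setminus S$. Suppose $D+(z,w)+(b,t)$ is realised, has norm $e$, and has negative coefficients at $z$ and $b$. Then $D^-[b]$ is realised, and its value at $b$ is less than $t$.
\end{lemma}

\begin{proof}
Put $D_t=D+(b,t)$. Then $E(D_t)<e$, which proves the last claim, and the given data set is $D_t^-[z]$. By Lemma~\ref{lem:move}, $D_t^-[x]$ is realised for all $x\in[z,b)$. Its coefficient at $b$ is continuous in $x$, negative at $z$, and positive near $b$ by Lemma~\ref{lem:coll}. So it vanishes at some $x$. Deleting $b$ there leaves the realised data set $D^-[x]$. Now move $x$ to $b$ by Lemma~\ref{lem:move}.
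\end{proof}

Nodes of opposite sign cannot be merged in this way. For them we create a third node with a small negative coefficient and merge it into the negative node. Repeating this carries us around the closed curve formed by all pairs of values of norm $e$.

\begin{lemma}[Two nodes]\label{lem:two}
Let $a$ and $b$ be joined by a regular arc in $X\setminus S$, and let $\Gamma$ be the set of data sets $D+(a,s)+(b,t)$ of norm $e$. If one member of $\Gamma$ is realised, then all are.
\end{lemma}

\begin{proof}
Put $D_t=D+(b,t)$ and let $t_-<t_+$ be the solutions of $E(D_t)=e$. The members of $\Gamma$ with $c_a\ne0$ are the $D_t^\pm[a]$ with $t_-<t<t_+$. The other members have $t\in\{t_-,t_+\}$.

Define $T^+,T^-\subset[t_-,t_+]$ as follows. An interior point $t$ lies in $T^\pm$ if $D_t^\pm[a]$ is realised. An endpoint $t$ lies in both sets if $D_t$ is realised, and otherwise in neither. Both sets are closed. By Lemma~\ref{lem:move} they are unchanged if $a$ is replaced by any $x\in[a,b)$. In Parts 1 and 2 we show that each $t\in T^+$ with $t>t_-$ is a limit of smaller elements of $T^+$.

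\ppart{1}{The endpoint $t=t_+$}
Here $D^+[b]$ is realised, and hence so is $D^+[x]$ for $x\in[a,b)$. Extend $D^+[x]$ to the node $b$, with value $\tau_x$ say. The extension has norm $e$ and $c_x>0$. So $t_-<\tau_x<t_+$, the extension is $D_{\tau_x}^+[x]$, and $\tau_x\in T^+$. The value $\tau_x$ differs from the value of $D^+[x]$ at $x$ by at most $e\|x-b\|$. Therefore $\tau_x\to t_+$ as $x\to b$.

\ppart{2}{An interior point $t$}
By Lemma~\ref{lem:coll} there is $a'\in[a,b)$ such that
\begin{equation}\label{eq:neg}
c_b(D_t^+[x])<0\qquad\text{for all }x\in[a',b).
\end{equation}
Fix $z\in(a',b)$ and extend the realised data set $D_t^+[a']$ to $z$, with value $w$ say. Put $G=D_t+(z,w)$. The extension has norm $e$ and $c_{a'}>0$, so $E(G)<e$ and the extension is $G^+[a']$. By Lemma~\ref{lem:move}, $G^+[x]$ is realised for all $x\in[a',z)$.

The coefficient $c_z(G^+[x])$ vanishes at $x=a'$, and by Lemma~\ref{lem:coll} it is negative near $z$. Let $x_0\in[a',z)$ be its last zero. Deleting $z$ from $G^+[x_0]$ leaves $D_t^+[x_0]$, so $c_b(G^+[x_0])<0$ by~\eqref{eq:neg}. Thus for $x$ slightly beyond $x_0$, the coefficients of $G^+[x]$ at $z$ and $b$ are both negative.

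Let $H_x$ be $G^+[x]$ with $z$ and $b$ deleted. The subarc $[z,b]$ avoids its nodes $S\cup\{x\}$. By Lemma~\ref{lem:merge}, for $x$ slightly beyond $x_0$ the data set $H_x^-[b]$ is realised and has a value $\tau_x<t$ at $b$.

By~\eqref{eq:neg} we have $E(H_{x_0})<e$ and $H_{x_0}^-[b]=D_t^+[x_0]$. Continuity now shows that $\tau_x\to t$ as $x\to x_0$, and that $H_x^-[b]$ has a positive coefficient at $x$ when $x$ is close to $x_0$. For such $x$ it equals $D_{\tau_x}^+[x]$, so $\tau_x\in T^+$.

\ppart{3}{Going around the curve}
By Lemma~\ref{lem:ind}, $t\in T^+$ implies $[t_-,t]\subset T^+$. Reversing signs, $t\in T^-$ implies $[t,t_+]\subset T^-$. By hypothesis one of the two sets is nonempty, and they contain the same endpoints. It follows that both equal $[t_-,t_+]$.

So all members of $\Gamma$ with $c_a\neq0$ are realised. Exchanging $a$ and $b$, so are those with $c_b\ne0$. No member has $c_a=c_b=0$, because $E(D)<e$.
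\end{proof}

\subsection{Smooth spaces}
We now pass from two nodes to any number.

\begin{lemma}\label{lem:ball}
If $g\in R$, every data set of norm at most $\|g\|$ is realised.
\end{lemma}

\begin{proof}
We may assume $g\ne0$.

\ppart{1}{Data sets of equal norm}
Fix $e>0$, and call two data sets of norm $e$ equivalent if both or neither are realised. In the setting of Lemma~\ref{lem:two}, each of $D^\pm[a]$ and $D^\pm[b]$ is equivalent to the members of $\Gamma$. Indeed it is contained in a member of $\Gamma$, and if it is realised it extends to a realised member.

Take a data set of norm $e$ with at least two nodes, and a node $a$ with $c_a\ne0$. Follow a regular arc from $a$ towards another node, and stop at the first node $b\neq a$ of the data set that it meets. Deleting $a$ and $b$ leaves a data set $D$ with $E(D)<e$. So the original data set is equivalent to $D^+[b]$, which has fewer nodes.

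By induction each data set of norm $e$ is equivalent to one with a single node. All of these are equivalent to each other, by the case $D=\emptyset$.

\ppart{2}{Lowering the norm}
Fix $x\in X$ and let $T$ be the closed set of $e\in[0,\|g\|]$ for which the data set $(x,e\|x\|)$, of norm $e$, is realised. By Part 1 and (A3), $\|g\|\in T$.

Let $0<e\in T$, and take $f\in K$ of norm $e$ with $f(x)=e\|x\|$. For $z\ne x$ the data set $f|_{\{x,z\}}$ has norm $e$ and $c_x\ne0$. Hence the realised data set $f|_{\{z\}}$ has norm $|f(z)|/\|z\|<e$. This norm tends to $e$ as $z\to x$ along an arc, and for $z$ near $x$ it belongs to $T$ by Part 1. Lemma~\ref{lem:ind} gives $T=[0,\|g\|]$.

Part 1 now covers all data sets with norm in $(0,\|g\|]$. Those of norm $0$ are limits of these.
\end{proof}

Call $\Omega$ \emph{$X$-lower semicontinuous} if $\Omega(f)\le\liminf\Omega(f_\alpha)$ for every net with
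\begin{equation}\label{eq:conv}
f_\alpha(x)\to f(x)\ \text{ for all }x\in X,\qquad\|f_\alpha\|\to\|f\|.
\end{equation}
In a reflexive space \eqref{eq:conv} implies weak convergence, so all weakly lower semicontinuous functions qualify. In a uniformly convex space \eqref{eq:conv} is norm convergence, so the notion is ordinary lower semicontinuity.

\begin{theorem}\label{thm:smooth}
Assume (A1)--(A4). If $\Omega$ is $X$-admissible and $\|f\|\le\|g\|$, there is a net satisfying~\eqref{eq:conv} with $\Omega(f_\alpha)\le\Omega(g)$.

Consequently an $X$-lower semicontinuous $\Omega\colon\B\to\R$ is $X$-admissible if and only if
\[\Omega(f)=h(\|f\|)\qquad\text{for all }f\in\B\]
for some nondecreasing $h\colon[0,\infty)\to\R$.
\end{theorem}

\begin{proof}
Let $R$ be the set~\eqref{eq:R}. By Lemma~\ref{lem:ball} every $f|_S$ is realised. So for each pair $\alpha=(S,\varepsilon)$ there is $f_\alpha\in R$ with $E((f_\alpha-f)|_S)<\varepsilon$. By stability we may assume $\|f_\alpha\|=E(f_\alpha|_S)$. Then $|(f_\alpha-f)(x)|\le\varepsilon\|x\|$ on $S$, and $\|f_\alpha\|$ is within $\varepsilon$ of $E(f|_S)$. As $S$ grows and $\varepsilon\to0$, we obtain~\eqref{eq:conv} from (A3).

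If $\Omega$ is also $X$-lower semicontinuous, it follows that $\Omega(f)\le\Omega(g)$ whenever $\|f\|\le\|g\|$. This is the stated form. Conversely, for $\Omega$ of this form every minimal norm interpolant solves~\eqref{eq:int}.
\end{proof}

\subsection{Strictly convex spaces}
Without semicontinuity we must reach functions exactly, inside $R$ rather than in its closure. Strict convexity makes this possible. Let
\[\M=\{f\in\B : Jf\in\spn X\}\]
be the set of minimal norm interpolants of finite data sets. For strictly convex $\B$, write $P_Sf$ for the minimal norm interpolant of $f|_S$. Stability of $R$ then means $P_SR\subset R$ for all nonempty finite $S$.

\begin{lemma}\label{lem:exact}
Let $\B$ be strictly convex and $g\in R$. Then $R$ contains every $f\in\M$ with $\|f\|<\|g\|$.
\end{lemma}

\begin{proof}
Say that $D$ is \emph{attained} if some element of $R$ interpolates it, or equivalently, for nonempty $D$, if $f_D\in R$.

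\ppart{1}{Adjusting one value}
Fix $D$ with nodes $S$, and $x\notin S$. Put $v_0=f_D(x)$ and $D_v=D+(x,v)$. By uniqueness $E(D_v)>E(D)$ for $v\ne v_0$, so by~\eqref{eq:key} the coefficient $c_x(D_v)$ has the sign of $v-v_0$. We claim that if $D_{v_1}$ is attained, so is $D_v$ for all $v$ strictly between $v_0$ and $v_1$. By symmetry let $v_1>v_0$.

Choose an arc in $X\setminus S$ from $x$ to a node $z_1\ne x$. For $z$ on this arc and $v>v_0$ put
\[\theta(v,z)=(P_{S\cup\{z\}}f_{D_v})(x).\]
This is continuous where $z\ne x$ by Lemma~\ref{lem:basic}(e). It is also continuous at $z=x$, since $|\theta(v,z)-v|\le2E(D_v)\|z-x\|$.

For $z\ne x$ we have $Jf_{D_v}\notin\spn(S\cup\{z\})$, and therefore
\[E(D_{\theta(v,z)})\le\|P_{S\cup\{z\}}f_{D_v}\|<E(D_v).\]
As $v\mapsto E(D_v)$ is nondecreasing on $[v_0,\infty)$, this forces $\theta(v,z)<v$. If $D_v$ is attained, then so is $D_{\theta(v,z)}$ by stability. By the intermediate value theorem $D_w$ is then attained for all $w\in[\theta(v,z_1),v]$.

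Let $I$ be the set of $v\in(v_0,v_1]$ such that $D_w$ is attained for all $w\in[v,v_1]$, and let $v_*=\inf I$. Suppose $v_*>v_0$. Then $\theta(v_*,z_1)<v_*$, so $\theta(v,z_1)<v_*$ for some $v\in I$. This contradicts the definition of $v_*$, and the claim follows.

\ppart{2}{Adjusting all values}
Let $f\ne0$, and write $Jf=\sum_{x\in S}c_xx$ with all $c_x\neq0$. Let $\sigma_x$ be the sign of $c_x$. Consider the box of data sets on $S$ given by
\[0\le\sigma_x(y_x-f(x))\le\delta\qquad(x\in S).\]
For small $\delta>0$ all of them have norm below $\|g\|$ and coefficients with the signs $\sigma_x$. The centre of the box is realised by Lemma~\ref{lem:ball}, so some data set in the box is attained.

Change its values to $f(x)$, one node at a time. Each change stays in the box, so the coefficient at $x$ keeps its sign. The value thus moves towards the corresponding $v_0$ without reaching it, and Part 1 applies. In the end $f|_S$ is attained, which means that $f\in R$.

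Finally, by what we have just proved, $R$ contains a small nonzero element of $\M$ which vanishes at some node $x$. Applying $P_{\{x\}}$ shows that $0\in R$.
\end{proof}

\begin{theorem}\label{thm:strict}
Assume (A1)--(A4) and let $\B$ be strictly convex. An arbitrary function $\Omega\colon\B\to\R$ is $X$-admissible if and only if there is a nondecreasing $h\colon[0,\infty)\to\R$ with
\[\Omega(f)\ge h(\|f\|)\ \text{ for all }f\in\B,\qquad
\Omega(f)\le\lim_{r\searrow\|f\|}h(r)\ \text{ for all }f\in\M.\]
In particular $\Omega(f)=h(\|f\|)$ for $f\in\M$, except possibly at the countably many radii where $h$ jumps.
\end{theorem}

\begin{proof}
Let $\Omega$ be $X$-admissible. Lemma~\ref{lem:exact}, applied to~\eqref{eq:R}, gives $\Omega(f)\le\Omega(g)$ whenever $f\in\M$ and $\|f\|<\|g\|$. Hence $h(r)=\inf\{\Omega(g):\|g\|\ge r\}$ is bounded below by $\Omega(0)$ and has the required properties.

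Conversely, suppose that $h$ exists. Any interpolant $g\ne f_D$ of a data set $D$ has $\|g\|>\|f_D\|$, so $\Omega(f_D)\le h(\|g\|)\le\Omega(g)$.
\end{proof}

\section{Consequences and Optimality}\label{sec:cons}
We first apply the theorems and compare them with~\cite{S2}. We then show what happens when their hypotheses fail.

\subsection{The solutions determine the norm}
One conclusion of~\cite{S2} is that the space, rather than the regulariser, determines the solutions. Theorem~\ref{thm:smooth} shows that the solutions for point data in turn determine the norm. If $\B$ is reflexive, a continuous norm which shares a minimal interpolant with $\|\cdot\|$ for every data set is $X$-admissible and weakly lower semicontinuous. It is therefore a multiple of $\|\cdot\|$.

The characterisation also passes to problem~\eqref{eq:tik}, by letting $\lambda\to0$ as in~\cite{AMP,DS}.

\begin{corollary}
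Let $\B$ be strictly convex and $\Omega$ be $X$-lower semicontinuous. Problem~\eqref{eq:tik} has a solution with dual element in the span of the nodes, for all data sets and all $\lambda>0$, if and only if $\Omega$ is a nondecreasing function of the norm.
\end{corollary}

\begin{proof}
Suppose such solutions exist. Fix $g\in\B$ and $S$, and let $f_\lambda$ be such a solution for the data $g|_S$. Write $\ell$ for the error term, and let $m_1$ be the minimal value for $\lambda=1$. For $\lambda<1$,
\[(1-\lambda)\ell(f_\lambda)+\lambda m_1\le\ell(f_\lambda)+\lambda\Omega(f_\lambda)\le\lambda\Omega(g).\]
So $\Omega(f_\lambda)\le\Omega(g)$, and $f_\lambda|_S\to g|_S$ as $\lambda\to0$. By Lemma~\ref{lem:basic}, $f_\lambda\to P_Sg$ in the sense of~\eqref{eq:conv}. Thus $\Omega(P_Sg)\le\Omega(g)$, so $\Omega$ is $X$-admissible and Theorem~\ref{thm:smooth} applies.

Conversely let $\Omega=h(\|\cdot\|)$ with $h$ nondecreasing. Then $h$ is lower semicontinuous and bounded below. So $\ell(D)+\lambda h(E(D))$ attains its minimum over the data sets $D$ on $S$, and the corresponding $f_D$ solves~\eqref{eq:tik}.
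\end{proof}

\subsection{One curve of functionals is enough}
Let $\B$ be any infinite dimensional, separable, reflexive and smooth space, and let $0\ne L_0\in\B^*$. Every separable Banach space has a sequence with dense span which admits biorthogonal functionals~\cite[Vol.~I, Section 1.f]{LT}. Applying this to a closed complement of $\R L_0$, we extend $L_0$ to a bounded sequence $(L_n)_{n\ge0}$ of this kind in $\B^*$. Put
\[X=\Big\{\sum_{n\ge0}t^nL_n : 0\le t\le\tfrac12\Big\}.\]
This $C^1$ arc is linearly independent by the Vandermonde determinant. It separates the elements of $\B$ by uniqueness of power series. So (A1)--(A4) hold, and for $X$-lower semicontinuous regularisers a representer theorem on this one curve implies it for all functionals.

Now let $\B$ also be strictly convex and let $\Omega$ be admissible for all functionals. Given $f\neq0$, choose $L_0=Jf$. Then $f\in\M$, and Theorem~\ref{thm:strict} gives $\Omega(f)\le\Omega(g)$ whenever $\|f\|<\|g\|$. For these spaces we thus recover \cite[Theorem 3.5]{S2}.

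\subsection{Smoothness cannot be dropped}
We construct a strictly convex reflexive space satisfying (A2)--(A4) on which a second, non-proportional norm is $X$-admissible.

Put $w_0=1$ and $w_k=36^kw_{k-1}$. Let $H$ be the Hilbert space of real power series $f=\sum a_kt^k$ with $|f|^2=\sum w_k^2a_k^2<\infty$. Let $X$ consist of the evaluations at points of $[0,1]$. They form a linearly independent $C^1$ arc and separate the elements of $H$. Set
\[Q_mf=\sum_{k\ge m}a_kt^k,\qquad N_\rho(f)=\sum_{k\ge0}\rho^k|Q_kf|,\qquad\rho\in\{\tfrac12,\tfrac13\}.\]
Both norms are strictly convex and equivalent to $|\cdot|$.

Let $\Lambda$ be Lagrange interpolation at $m\ge1$ points of $[0,1]$. By Newton's formula the absolute values of the coefficients of $\Lambda t^k$ sum to at most $\sum_j\binom kj2^j=3^k$. Hence
\[|\Lambda Q_mf|\le\sum_{k\ge m}3^kw_{m-1}|a_k|\le|Q_mf|\sum_{k\ge m}12^{-k}\le6^{-m}|Q_mf|.\]
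Since $\Lambda f=(f-Q_mf)+\Lambda Q_mf$ has degree less than $m$, we get
\[N_\rho(\Lambda f)\le\sum_{k<m}\rho^k|Q_kf|+2\cdot6^{-m}|Q_mf|\le N_\rho(f).\]
The Lagrange polynomial therefore minimises both norms among all interpolants. So $N_{1/3}$ is $X$-admissible on $\B=(H,N_{1/2})$; the required dual element comes from~\eqref{eq:dual}. The two norms agree at the constant $1$ and differ at the function $t$. Hence neither is a function of the other.

\subsection{Strict convexity cannot be dropped from Theorem~\ref{thm:strict}}
In $H=W^{2,2}(\R)$ choose functions $\varphi_n$ supported in $[-1/n,1/n]$, with $\varphi_n(0)\ne0$ and $\sum\|\varphi_n\|_H<\infty$. Let $\B$ be $H$ renormed to have the unit ball
\[\Big\{u+\sum_n s_n\varphi_n : \|u\|_H\le1,\ |s_n|\le1\Big\}.\]
The dual norm $\|\mu\|_{H^*}+\sum|\varphi_n(\mu)|$ is strictly convex, so $\B$ is smooth. It is also reflexive, and the point evaluations satisfy (A2)--(A4). Put $\Omega(f)=\|f\|+1$ if $f(0)=1$, and $\Omega(f)=\|f\|$ otherwise.

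This $\Omega$ is $X$-admissible. If the input $0$ is a node, the extra term is constant on the interpolants. Zero data are solved by $f=0$. For any other data set, write a minimal norm interpolant as $E(D)(u+\sum s_n\varphi_n)$ and alter one $s_n$ for which $\varphi_n$ vanishes at all nodes. This gives a second minimal norm interpolant with a different value at $0$, and one of the two has $f(0)\ne1$.

On the other hand, data sets with two nodes, one of them at $0$, show that every sufficiently large sphere contains elements of $\M$ with $f(0)=1$ and with $f(0)=0$. So the conclusion of Theorem~\ref{thm:strict} fails.

\subsection{The regularity condition is sharp}
For $p\ge2$ let $\B=\{f\in W^{1,p}(0,1):f(0)=0\}$ with norm $\|f'\|_{L^p}$, and let $X$ consist of the evaluations $\delta_t$, $0<t\le1$. The space is $p$-uniformly convex, (A1)--(A3) hold, and
\[\|\delta_s-\delta_t\|=|s-t|^{1-1/p}.\]
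Minimal norm interpolants are piecewise linear and constant after the last node; compare Canu, Mary and Rakotomamonjy~\cite[Section 7]{CMR}. So the supremum norm is $X$-admissible, although it is not a function of the norm of $\B$.

Thus for no $p$ can the $o$ in (R2) be replaced by $O$. Letting $p$ grow, no single H\"older exponent below $1$ suffices for all smooth reflexive spaces.

Assumption (A3) is necessary too. Without minimal norm interpolants no regulariser is $X$-admissible. With them, $f\mapsto\sup_SE(f|_S)$ is $X$-admissible, $X$-lower semicontinuous and equal to the norm on $\M$. It is a function of the norm only if (A3) holds.

\section{Examples}\label{sec:ex}
We close with three families of spaces, in which $X$ consists of point evaluations. We use that for $1<p<\infty$ closed subspaces of $L^p$ are smooth and $\max(p,2)$-uniformly convex~\cite[Vol.~II, Section 1.e]{LT}.

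\medskip\noindent\textbf{Bandlimited functions.}
Let $\B$ consist of the real functions on $\R$ whose Fourier transform is supported in $[-\frac12,\frac12]$ and lies in $L^p$, with norm $\|\hat f\|_{L^p}$. This is the real form of the space with the sinc kernel in~\cite{ZXZ,S2}. The evaluations are Lipschitz in the input, and they are linearly independent because exponentials are. By analyticity the evaluations on any nondegenerate interval separate the elements of $\B$. Both theorems therefore apply for all $1<p<\infty$, even if the inputs are confined to an arbitrarily short interval.

\medskip\noindent\textbf{Sobolev spaces.}
Give $W^{k,p}(\R^d)$, $1<p<\infty$, the norm $(\sum_{|\beta|\le k}\|\partial^\beta f\|_{L^p}^p)^{1/p}$. By Morrey's embedding the evaluations are H\"older continuous of every positive order below $\min(1,k-d/p)$. Both theorems apply, through (R2), when
\[k-\frac dp>1-\frac1{\max(p,2)}.\]
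For $k=1$ and $p>d$, truncation does not increase the norm, so the supremum norm is $X$-admissible. On the real line the answer is therefore complete: for every $1<p<\infty$, point data force radial symmetry exactly when $k\ge2$. In higher dimensions we leave open the cases with $k\ge2$ and $0<k-d/p\le1-1/\max(p,2)$.

\medskip\noindent\textbf{A Hardy space.}
Let $\B$ consist of the functions with real Taylor coefficients in the Hardy space $H^1$ of the disc, evaluated on $(-1,1)$. This space is not reflexive. It is not strictly convex either, since $(1+z)^2$, $-(1-z)^2$ and their midpoint $2z$ have the same norm. It is smooth, because a nonzero $H^1$ function is nonzero almost everywhere on the circle. Polynomials give (A2), Montel's theorem and the identity theorem give (A3), and Cauchy's formula gives (A4). So Theorem~\ref{thm:smooth} applies.

\appendix
\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
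(a) Multiplying a maximiser in~\eqref{eq:dual} by $E(D)$ gives a functional with the two stated properties. Any such functional is a dual element of every minimal norm interpolant, so it is unique by (A1) and (A3). Conversely, suppose $f$ interpolates $D$ and $Jf\in\spn S$. Then every interpolant $g$ satisfies $\|f\|^2=g(Jf)\le\|f\|\|g\|$, so $f$ has minimal norm.

(b) The norms $c\mapsto\|\sum c_ix_i\|$ depend continuously on the distinct nodes $x_i$, uniformly on the Euclidean unit sphere. So do their dual norms, which gives continuity of $E$. The coefficients are locally bounded, and every limit point satisfies the two equations in (a). By uniqueness they are continuous.

(c) The inequality $E(D')\ge E(D)$ is clear. If equality holds, $\mu_D$ satisfies the equations defining $\mu_{D'}$, so the two coincide and $c_z(D')=0$. If $c_z(D')=0$, a minimal norm interpolant of $D'$ has its dual element in $\spn S$, so it is minimal for $D$ as well. Finally, the left hand side of~\eqref{eq:key} equals $E(D')^2-u(\mu_{D'})$, and $u(\mu_{D'})\le E(D')\|u\|$.

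(d) The function $v\mapsto E(D+(z,v))$ is convex and tends to infinity with $|v|$. It attains its minimum $E(D)$ at $u(z)$, where $u$ is any minimal norm interpolant of $D$. So it takes the value $e$ exactly once on each side of $u(z)$, and is smaller precisely in between. The signs follow from~\eqref{eq:key}. When $(D,z)$ converges, the two values stay bounded, since $|v|\le e\|z\|$. By (b), any limit point of the larger value gives norm $e$ and $c_z\ge0$, so it is the larger value for the limit. The smaller value is treated in the same way.

(e) The midpoint of two distinct minimal norm interpolants would have smaller norm, so $f_D$ is unique. Thus $f_D(z)$ is the only $v$ with $E(D+(z,v))=E(D)$. It is locally bounded in $(D,z)$, and by (b) this equation passes to limits. Hence it is continuous.
\end{proof}

\end{document}
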